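\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ur}{\operatorname{ur}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Strong Modes and the Unimodal Rank of Random Distributions on Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Call a probability distribution on a graph unimodal if its superlevel sets are connected.
The unimodal rank of a distribution is the least number of unimodal distributions of which it is a mixture.
It is at least the number of strict strong modes.
We sharpen this bound by means of $k$-strong modes, which are points that outweigh any $k$ of their neighbors together.
The sharpened bound is typically exact on Hamming graphs.
For a fixed alphabet and a uniformly random distribution on the strings of length $n$, with probability tending to one, the rank is the least $k$ for which the number of $k$-strong modes is at most $k$.
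For binary strings this value is $n-2\sqrt{n\ln n}+\ln n+O(1)$.
\end{abstract}

\section{Introduction}

A mixture model explains a probability distribution as a superposition of simple components.
A weak requirement on a component is that it has a single peak.
A lower bound on the number of components under this requirement applies to every parametric family of unimodal distributions at once.

The number of modes is not such a bound, because mixing can create modes.
For this reason Mont\'ufar and Morton~\cite{MM} introduced strong modes, the points that outweigh their entire neighborhood.
Each strict strong mode needs a component of its own.
Mont\'ufar and Rauh~\cite{MR} took this as a motivation to study the polytopes of distributions with prescribed modes or strong modes, and they computed their volumes.
Their formulas show how far apart the two notions are.
A uniformly random distribution on $\{0,1\}^n$ has on average $2^n/(n+1)$ modes, but only one strong mode.

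We ask how many unimodal components such a distribution actually needs, and whether this number can be read off from inequalities of the same local kind.
Strong modes give a lower bound of constant order.
In the other direction, $2^{n-1}$ product distributions always suffice~\cite{Mon}, and a parameter count shows that almost every distribution needs exponentially many product components.

The answer comes from a notion between modes and strong modes.
A point is a $k$-strong mode if it outweighs its $k$ heaviest neighbors together.
A mixture of $k$ unimodal distributions has at most $k$ such points.
Our main result is a converse for strings of length $n$ over a fixed alphabet.
Outside a subset of the probability simplex whose relative volume tends to zero, a distribution with at most $k$ such points is a mixture of $k$ unimodal distributions.
For binary strings, the least number of components is, with probability tending to one,
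\[
 \bigl\lceil\, n-2\sqrt{n\ln n}+\ln n+\tfrac52+o(1)\,\bigr\rceil .
\]
For larger fixed alphabets it is asymptotically an explicit multiple of $n$.

Minimal unimodal decompositions were introduced by Baryshnikov and Ghrist~\cite{BG} under the name unimodal category.
They are understood on the line and the circle~\cite{BG,Govc} and on trees~\cite{BGtrees}, and they are NP-hard to find on general graphs~\cite{AB}.
The definition in~\cite{BG} asks for contractible superlevel sets.
We ask for connected ones, which is the condition that corresponds to having one mode.
On trees the two definitions agree.
We know of no earlier determination of the typical number of components on graphs of growing degree.
Our components are built from percolation clusters, using the sprinkling method developed for the cube in~\cite{AKS,BKL}.

\bigskip
Section~\ref{sec:poly} treats $k$-strong modes on an arbitrary graph.
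Section~\ref{sec:rank} states the main theorem and reduces it to a construction, which is carried out in Section~\ref{sec:dec}.

\section{The polytope of a $k$-strong mode}
\label{sec:poly}

Let $G=(V,E)$ be a finite connected simple graph with at least two vertices, and let $\Delta(V)$ be the simplex of probability distributions on $V$.
As in~\cite{MR}, a point $x$ is a \emph{mode} of $p$ if $p_x\ge p_y$ for all $y\sim x$, and a \emph{strict mode} if all these inequalities are strict.

\begin{definition}
A vector $f\in[0,\infty)^V$ is \emph{unimodal} if $\{x:f_x\ge t\}$ is connected or empty for every $t>0$.
The \emph{unimodal rank} $\ur(p)$ is the least $k$ such that $p$ is a sum of $k$ unimodal vectors.
\end{definition}

For almost all $p\in\Delta(V)$, the rank does not change if every component is required to have exactly one mode.
Indeed, a distribution with exactly one mode is unimodal.
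Conversely, a unimodal distribution is non-increasing along some ordering of $V$ whose initial segments are connected.
Each such ordering defines a full-dimensional simplex, whose interior points have exactly one mode.
An interior point of the convex hull of $k$ such simplices is a mixture of interior points of them.
The boundaries of these finitely many hulls have volume zero.

\begin{definition}
For $k\ge1$, let $s_k(x)$ be the largest total mass of at most $k$ neighbors of $x$.
The point $x$ is a \emph{$k$-strong mode} of $p$ if $p_x>s_k(x)$.
We write $N_k(p)$ for the number of $k$-strong modes, and we put
\[
 k^*(p)=\min\{k\ge1: N_k(p)\le k\},\qquad
 \Sbf_k(G,x)=\{p\in\Delta(V):p_x\ge s_k(x)\}.
\]
\end{definition}

The polytope $\Sbf_1(G,x)$ is the mode polytope $\mathbf{M}(G,\{x\})$ of~\cite{MR}.
For $k\ge\deg x$ we obtain the strong mode polytope $\Sbf(G,\{x\})$.
Since $N_k$ is non-increasing in $k$, we have $k^*\le k$ if and only if $N_k\le k$.

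\begin{example}
\label{ex:square}
Let $G$ be a square and let $p$ have distinct entries.
If $p$ has one mode, then $\ur(p)=k^*(p)=1$.
Otherwise it has two modes, and splitting $p$ along two disjoint edges shows that $\ur(p)=k^*(p)=2$.
\end{example}

\subsubsection{Mixtures.}

The lower bound is the argument of~\cite{MM,MR}, with the added remark that it involves at most $k$ neighbors.

\begin{proposition}
\label{prop:lower}
Every $p\in\Delta(V)$ satisfies $\ur(p)\ge k^*(p)$.
\end{proposition}
\begin{proof}
Let $p=p^1+\dots+p^k$ with unimodal summands.
If $x$ is a strict mode of $p^i$, then $x$ is isolated in $\{y:p^i_y\ge p^i_x\}$, so it is the unique maximizer of $p^i$.
Thus at most $k$ points are strict modes of some summand.
For any other $x$ there are neighbors $y_i$ with $p^i_x\le p^i_{y_i}$.
Then $p_x\le\sum_{y\in\{y_1,\dots,y_k\}}p_y\le s_k(x)$.
Hence $N_k(p)\le k$.
\qed
\end{proof}

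The bound can be far from sharp.
The uniform distribution on the vertices of an induced matching with $m$ edges has rank $m$ and $k^*=1$.

For upper bounds, it is enough to construct a part of each component.
Let $\bar f_x$ denote the maximum of $f$ over $x$ and its neighbors.

\begin{lemma}
\label{lem:sandwich}
If $f^1,\dots,f^k$ are unimodal and $\sum_i f^i\le p\le\sum_i\bar f^i$, then $\ur(p)\le k$.
\end{lemma}
\begin{proof}
At each $x$ choose $p^i_x\in[f^i_x,\bar f^i_x]$ with $\sum_ip^i_x=p_x$.
The set $\{p^i\ge t\}$ consists of $\{f^i\ge t\}$ and some of its neighbors.
Hence it is connected or empty.
\qed
\end{proof}

\subsubsection{Volume.}

A uniformly random $p\in\Delta(V)$ can be written as $w/\sum_xw_x$, where the \emph{weights} $w_x$ are independent exponential variables of rate one.
Both $\ur$ and $N_k$ are invariant under scaling, so we work with $w$ from now on.

\begin{proposition}
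\label{prop:vol}
If $x$ has degree $d$ and $1\le k\le d$, then
\[
 \beta_k:=\frac{\vol(\Sbf_k(G,x))}{\vol(\Delta(V))}
 =\prod_{j=1}^d\frac{j}{j+\min(j,k)}
 =2^{-k}\binom{2k}{k}\binom{d+k}{k}^{-1}.
\]
\end{proposition}
\begin{proof}
Integrating over $w_x$ gives $\beta_k=\EE e^{-s_k(x)}$.
By R\'enyi's representation of order statistics, the $i$-th largest neighboring weight is $\sum_{j=i}^dE_j/j$, with independent exponential variables $E_j$ of rate one.
Therefore $s_k(x)=\sum_jE_j\min(j,k)/j$, and the expectation factorizes.
\qed
\end{proof}

\section{The rank of a random distribution}
\label{sec:rank}

Fix $q\ge2$.
From now on $V=(\mathbb{Z}/q\mathbb{Z})^n$, and two strings are adjacent if they differ in exactly one coordinate.
The degree is $d=(q-1)n$.
We take $n$ large, and implied constants may depend on $q$.
An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

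The function $\psi(\alpha)=(1+\alpha)\ln(1+\alpha)-\alpha\ln(2\alpha)$ increases strictly from $0$ to $\ln2$ on $[0,1]$.
Define $\alpha_q\in(0,1]$ and $\kappa_n$ by
\[
 \psi(\alpha_q)=\frac{\ln q}{q-1},\qquad
 \kappa_n=n-2\sqrt{n\ln n}+\ln n+\frac52 .
\]
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{thm:main}
Let $q\ge2$ be fixed and let $p$ be uniformly distributed on $\Delta(V)$.
\begin{enumerate}
\item With high probability, $\ur(p)=k^*(p)$.
\item There are integers $r_n=(\alpha_q+o(1))d$ such that $\ur(p)\in\{r_n,r_n+1\}$ with high probability.
\item If $q=2$, then, uniformly over integers $k$,
\[
 \PP(\ur(p)\le k)=\Phi\bigl((k-\kappa_n)\sqrt{\ln n}\bigr)+o(1).
\]
\end{enumerate}
\end{theorem}

\subsubsection{Counting $k$-strong modes.}

Put $\mu_k=\EE N_k=q^n\beta_k$ and $z_k=(k-\mu_k)/\sqrt{\mu_k}$.
Let $k_0$ be the least $k$ with $\mu_k\le k$.
It exists because $\mu_d=q^n2^{-d}\le1$.

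\begin{lemma}
\label{lem:mean}
Let $k=k_0+O(1)$.
Then $k=(\alpha_q+o(1))d$, $d-k\to\infty$, $\mu_k=\Theta(n)$, and $z_{k+1}-z_k\to\infty$.
If $q=2$, then $k=\kappa_n+O(1)$ and $z_k=(k-\kappa_n)\sqrt{\ln n}+o(1)$.
\end{lemma}
\begin{proof}
By Stirling's formula, $\ln\mu_j=n\ln q-d\,\psi(j/d)+O(\ln n)$ uniformly in $1\le j\le d$.
Hence $k/d\to\alpha_q$.
Proposition~\ref{prop:vol} also gives
\begin{equation}
\label{eq:ratio}
 \frac{\mu_j}{\mu_{j+1}}=1+\frac{d-j}{2j+1}\qquad(1\le j<d).
\end{equation}
These ratios are bounded for $j=k_0+O(1)$, so $\mu_k=\Theta(n)$ by the definition of $k_0$.

Let $q=2$, so that $\mu_n=1$.
For $0\le t=O(\sqrt{n\ln n})$, equation~\eqref{eq:ratio} yields
\[
 \ln\mu_{n-t}=\sum_{i=1}^t\ln\frac{2n+1-i}{2n+1-2i}
 =\frac{t(t+1)}{4n}+\frac{t^3}{8n^2}+O\Bigl(\frac{\ln^2n}{n}\Bigr).
\]
Subtract $\ln(n-t)=\ln n-t/n+O(\ln n/n)$ and expand around $t=2\sqrt{n\ln n}$.
For $j=\kappa_n+O(1)$ this gives
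\[
 \ln(\mu_j/j)=(\kappa_n-j)\sqrt{(\ln n)/n}+O\bigl((\ln^2n)/n\bigr).
\]
Since $\mu_j/j$ is decreasing, both claims for $q=2$ follow.

For $q\ge3$ we have $\alpha_q<1$.
Thus $d-k=\Omega(\sqrt{n\ln n})$ for every $q$.
By~\eqref{eq:ratio}, $z_{k+1}-z_k\ge\sqrt{\mu_k}-\sqrt{\mu_{k+1}}=\Omega(\sqrt{\ln n})$.
\qed
\end{proof}

\begin{lemma}
\label{lem:poisson}
For $k=k_0+O(1)$, the total variation distance between $N_k$ and a Poisson variable of mean $\mu_k$ tends to zero.
\end{lemma}
\begin{proof}
The event $A_x$ that $x$ is a $k$-strong mode is independent of the family of all $A_y$ with $y$ at distance greater than two from $x$.
By the Chen--Stein bound~\cite[Theorem~1]{AGG}, the total variation distance is at most a constant times
\[
 \sum_{\operatorname{dist}(x,y)\le2}\PP(A_x)\PP(A_y)
 +\sum_{1\le\operatorname{dist}(x,y)\le2}\PP(A_x\cap A_y).
\]
For adjacent points the events are disjoint.
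Points $x,y$ at distance two have two common neighbors, and $A_y$ implies that $y$ outweighs any $k$ of its other $d-2$ neighbors.
This last event is independent of $A_x$.
By the product formula in Proposition~\ref{prop:vol}, it has probability at most $4\beta_k$.
Both sums are therefore $O(q^nd^2\beta_k^2)=O(n^4q^{-n})$.
\qed
\end{proof}

\subsubsection{The converse.}

The main work lies in the following statement, which is proved in Section~\ref{sec:dec}.

\begin{proposition}
\label{prop:upper}
Let $k=k_0+O(1)$.
With high probability, if $N_k(w)\le k-n^{0.45}$, then $\ur(w)\le k$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $k=k_0+O(1)$.
By Lemmas~\ref{lem:mean} and~\ref{lem:poisson},
\begin{equation}
\label{eq:law}
 \PP(k^*\le k)=\PP(N_k\le k)=\Phi(z_k)+o(1).
\end{equation}
A Poisson variable of mean $\Theta(n)$ has point probabilities $O(n^{-1/2})$.
Hence $\PP(k-n^{0.45}<N_k\le k)\to0$, and Proposition~\ref{prop:upper} gives $\PP(k^*\le k<\ur)\to0$.

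We have $z_{k_0-1}<0\le z_{k_0}$, so $z_{k_0-2}\to-\infty$ and $z_{k_0+1}\to\infty$.
Thus $|k^*-k_0|\le1$ with high probability.
Applying the previous paragraph to these three values, and using Proposition~\ref{prop:lower}, proves~1.
Since $z_{k_0}-z_{k_0-1}\to\infty$, the smaller of $\PP(k^*=k_0-1)$ and $\PP(k^*=k_0+1)$ tends to zero.
This proves~2.
Statement~3 follows from~\eqref{eq:law} and Lemma~\ref{lem:mean} when $|k-\kappa_n|\le2$, and by monotonicity for all other~$k$.
\qed
\end{proof}

\section{The decomposition}
\label{sec:dec}

Fix $k=k_0+O(1)$.
We construct vectors $f^i$ for Lemma~\ref{lem:sandwich} with pairwise disjoint supports.
Each $f^i$ has a connected plateau.
A point of large weight must draw on $k$ of its neighbors, and so we join these neighbors to $k$ different plateaus.
The few points for which this does not provide enough mass become peaks of the $f^i$.
All remaining points are served by further clusters at a low level.

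Put
\[
 \theta=n^{0.95},\qquad D=\lceil n^{0.9}\rceil,\qquad J=\lfloor n^{0.06}\rfloor .
\]
A point $x$ is \emph{heavy} if $w_x>\theta$.
Let $H$ be the set of heavy points, and let $Z$ consist of $H$ and its neighbors.
Call $H$ \emph{sparse} if every ball of radius $5D$ contains at most $J$ of its points.
The probability that $H$ is not sparse is at most $q^n((d+1)^{5D}e^{-\theta})^{J+1}=o(1)$.
If $H$ is sparse, then
\begin{equation}
\label{eq:sparse}
 \begin{gathered}
 \text{every point has at most $J$ neighbors in $H$, and}\\
 \text{every point outside $H$ has at most $qJ$ neighbors in $Z$.}
 \end{gathered}
\end{equation}
Here we use that, for $x\ne x'$, at most $q$ neighbors of $x$ are equal or adjacent to~$x'$.

\subsubsection{Lanes.}

A \emph{face} of dimension $m$ is a subset of $V$ obtained by fixing all but $m$ coordinates.
Let $I_1,I_2,I_3$ be disjoint sets of coordinates, and let $y\sim x$ differ from $x$ in coordinate $a$.
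The \emph{lane} $\Lambda(x,y)$ is the face through $y$ whose set of free coordinates is
\[
 I_2\ \text{ if }a\in I_1,\qquad I_3\ \text{ if }a\in I_2,\qquad I_1\ \text{ otherwise}.
\]
For fixed $x$, the lanes avoid $x$ and are pairwise disjoint.
Indeed, coordinate $a$ has the constant value $y_a\ne x_a$ on $\Lambda(x,y)$.
This separates lanes that belong to the same coordinate.
If lanes belonging to coordinates $a\ne b$ met, then each of $a,b$ would be free in the lane of the other, which the cyclic rule excludes.

\subsubsection{Giant components.}

We need a version of the giant component theorem that tolerates the deletion of $Z$ and has a very small failure probability.
Let $\varepsilon=1/(10q)$.

\begin{lemma}
\label{lem:giant}
Fix a sparse set $H$ and a face $F$ of dimension $m\ge D$.
Let the points of $F\setminus Z$ be open independently with probability $\rho$, where $\rho m\ge n^{0.02}$.
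Call a component of open points a \emph{giant} if it has at least $(1-\varepsilon)\rho|F|$ points.
Then the following hold for all $n$ larger than a constant depending only on $q$.
\begin{enumerate}
\item With probability at least $1-\exp(-n^{1.5})$, there is a giant and there are at most $(1+\varepsilon)\rho|F|$ open points.
\item Each $y\in F\setminus H$ has a neighbor in a giant with probability at least $1-\exp(-0.9\rho(q-1)m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Open the points in two independent rounds.
The first has probability $(1-\varepsilon/2)\rho$, and the second then has probability at least $\varepsilon\rho/2\ge1/n$.
A \emph{cluster} is a component after the first round.
To form lanes inside a face, we split its free coordinates into three nearly equal sets.
Each lane then has at least a quarter of the dimension of the face.

\emph{Growth.}
We claim the following for every fixed integer $j\ge0$ and every fixed $c>0$.
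Let $F'\subseteq F$ be a face of dimension at least $cm$, and condition on a point $v\in F'\setminus Z$ being open in the first round.
Then its cluster within $F'$ has at least $n^{j/100}$ points with probability $1-o(1)$, uniformly.

This is trivial for $j=0$.
Assume it for $j$ and all $c$.
By~\eqref{eq:sparse}, $v$ has at least $cm/2$ neighbors in $F'\setminus Z$.
With probability at least $\rho/2$, such a neighbor is open and has a cluster of at least $n^{j/100}$ points within its lane.
These events are independent, and their expected number is at least $cn^{0.02}/4$.
By Chernoff's bound, at least $n^{0.01}$ of them occur with probability $1-o(1)$.
This proves the claim for $j+1$.

Call a cluster \emph{large} if it has at least $S=n^{25}$ points.
Let $F'\subseteq F$ have dimension $m'\ge m/16$, and let $y\in F'\setminus H$.
Apply the claim with $j=2500$ in the lanes of $y$.
The probability that $y$ has no neighbor in a large cluster of $F'$ is at most
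\begin{equation}
\label{eq:attach}
 (1-0.97\rho)^{(q-1)m'-qJ}\le\exp(-0.95\rho(q-1)m').
\end{equation}

\emph{Density.}
Let $v\in F$.
Inside each lane $\Lambda(v,y)$, form the lanes $\Lambda(y,z)$ with $z\notin H$.
This gives at least $m^2/5$ disjoint faces of dimension at least $m/16$.
By~\eqref{eq:attach}, each such $z$ has a neighbor in a large cluster of its own face with probability at least $1/2$.
Hence, except with probability $q^n2^{-m^2/5}$, every point of $F$ is within distance three of a large cluster of $F$.

Double counting with~\eqref{eq:sparse} gives $|Z\cap F|=O(J|F|/m)$.
The expected number of points in large clusters is therefore at least $(1-\varepsilon/2-o(1))\rho|F|$.
Changing the state of one point changes this number by at most $dS+1$.
By the bounded differences inequality, the number is at least $(1-\varepsilon)\rho|F|$, except with probability $\exp(-|F|n^{-O(1)})$.
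The same inequality gives the bound on the total number of open points.
Since $|F|\ge2^D$, these failure probabilities are negligible.

\emph{Merging.}
Fix a first round with the two properties just obtained.
Partition $F$ into cells, one for each large cluster, such that each cell contains its cluster and lies within distance three of it.
Split the large clusters into two non-empty classes, and let $j$ be the number of clusters in the smaller class.
The Laplacian of $F$ has spectral gap $q$, so every $A\subseteq F$ has at least $\min(|A|,|F\setminus A|)$ boundary edges.
Thus at least $jS$ edges join cells of different classes.

Extending such an edge by at most three steps at each end gives a walk $v_0,\dots,v_r$, with $r\le7$, between large clusters of different classes.
To avoid $Z$, replace it by
\[
 v_0,\quad v_0+e_a,\quad v_0+e_a+e_b,\ \dots,\ v_r+e_a+e_b,\quad v_r+e_a,\quad v_r,
\]
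where $e_a,e_b$ are unit vectors in free coordinates of $F$.
For independent uniform $a$ and $b$, each interior point lies in $Z$ with probability $O(J/m)$, by~\eqref{eq:sparse}.
So some choice avoids $Z$.

The new walk has at most ten interior points, each within distance five of an endpoint of the original edge.
It therefore meets only $O(n^{11})$ of the other walks, and we can select at least $jSn^{-12}$ disjoint ones.
The second round opens the interior of each with probability at least $n^{-10}$.
The two classes thus remain separated with probability at most $\exp(-jn^3)$.
There are at most $q^{nj}$ splits for each $j$.
Hence all large clusters merge, except with probability $\exp(-n^2)$.
This proves~1.
Combining it with~\eqref{eq:attach} for $F'=F$ proves~2.
\qed
\end{proof}

\subsubsection{Types.}

Condition on a sparse set $H$.
The weights outside $H$ are then independent, with the exponential law $\nu$ conditioned to be at most $\theta$.
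Put
\[
 T=0.8\ln n,\qquad L=\lfloor0.99\,n^{0.97}\rfloor,\qquad \varphi=\exp(-n^{0.03}).
\]
Choose pairwise disjoint intervals as follows:
\begin{itemize}
\item \emph{high types} $t_1,\dots,t_J,t'_1,t'_2,t'_3\subseteq[T,\theta]$, each of $\nu$-measure $n^{-0.87}$;
\item \emph{low types} $l_1,\dots,l_L\subseteq[1/200,T)$, each of $\nu$-measure $n^{-0.97}$.
\end{itemize}
This is possible, because $\nu([T,\theta])\sim n^{-0.8}$ and $e^{-1/200}>0.99$.
A point outside $Z$ has type $t$ if its weight lies in $t$.
Points of $Z$ have no type.
We write $K(F,t)$ for the giant formed by the points of type $t$ in a face $F$.

Fix disjoint sets $I_1,I_2,I_3$ of $2D$ coordinates each.
From now on all lanes are defined by these sets.
Choose $\lceil\log_qk\rceil$ coordinates in $I_j$.
Fixing them in $k$ different ways gives disjoint faces $W_{1j},\dots,W_{kj}$.
Every lane with free coordinates $I_j$ meets every $W_{ij}$ in a face of dimension at least $D$.
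The faces $W_{i1}\cap W_{ij}$ also have dimension at least $D$.

\begin{lemma}
\label{lem:types}
With high probability, uniformly over sparse $H$, the following hold.
\begin{enumerate}
\item The giant $K(F,t)$ exists and is unique whenever $t$ is high and $\dim F\ge D$, or $t$ is low and $\dim F\ge n/2$.
\item If $t\ne t'$ are high and $\dim(F\cap F')\ge D$, then $K(F,t)$ and $K(F',t')$ are joined by a path in $F\cap F'$ whose points have type $t$ or $t'$.
\item For each $i\le L$, the set $K(V,l_i)$ is adjacent to $K(W_{i1},t'_1)$.
\item Every $x\notin H$ has a neighbor in $K(V,l_i)$ for at least $200\theta$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $(q+1)^n$ faces.
By a union bound, we may assume the conclusion of Lemma~\ref{lem:giant}.1 in all the cases listed in~1, and also for unions of two high types in faces of dimension at least $D$.
At most $2\varepsilon\rho|F|$ open points then lie outside a giant.
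This proves~1.

Since $(1-\varepsilon)/q>2\varepsilon$, the giant of a subface of codimension one lies in the giant of the face.
By iteration, giants of the same type are nested throughout the range of dimensions in~1.
Since $1-\varepsilon>4\varepsilon$, both $K(F\cap F',t)$ and $K(F\cap F',t')$ lie in $K(F\cap F',t\cup t')$.
This proves~2.

The set $K(W_{i1},l_i)\subseteq K(V,l_i)$ has more than $|W_{i1}|/n$ points.
By Lemma~\ref{lem:giant}.2, the expected number of points of $W_{i1}\setminus H$ without a neighbor in a giant of type $t'_1$ in $W_{i1}$ is at most $\varphi|W_{i1}|$.
Markov's inequality gives~3, with additional failure probability at most $Ln\varphi=o(1)$.

For~4, fix $x\notin H$, and let $A_i$ be the event that $x$ has no neighbor in a giant of type $l_i$ in $V$.
Lemma~\ref{lem:giant}.2 gives $\PP(A_i)\le\exp(-0.9n^{-0.97}d)$.
The points choose their types independently, so the indicators of the events ``$v$ has type $l_i$'' are negatively associated~\cite{JP}.
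Consequently, decreasing events that depend on disjoint sets of these indicators occur together with probability at most the product of their probabilities.
The $A_i$ are such events.
Hence~4 fails with probability at most
\[
 q^n\,2^L\exp\bigl(-0.9n^{-0.97}d\,(L-200\theta)\bigr)\le2^de^{-(0.891-o(1))d}=o(1).
\]
\qed
\end{proof}

\subsubsection{Capacities.}

Since $H$ is sparse, a greedy coloring assigns to each $x\in H$ a type $t(x)\in\{t_1,\dots,t_J\}$, such that distinct heavy points within distance $5D$ receive different types.
We let this coloring depend on $H$ only.

A neighbor $y$ of $x\in H$ is \emph{private} if $y\notin H$ and $x$ is its only heavy neighbor.
A private neighbor is \emph{usable} if it is adjacent to a giant of type $t(x)$ in $\Lambda(x,y)$.
Put
\[
 T'=0.45\ln n,\qquad g=\lceil n^{0.3}\rceil,\qquad
 h_i=\begin{cases}T&\text{if }i\le g,\\ T'&\text{if }g<i\le k.\end{cases}
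\]
These will be the heights of the plateaus.
A peak can only be attached to a plateau through a neighbor that reaches its height, and for this reason most plateaus are lower.

Let $y_1(x),y_2(x),\dots$ be the usable neighbors of $x$, in order of decreasing weight.
The \emph{capacity} of $x$ is
\begin{equation}
\label{eq:cap}
 c(x)=\sum_{i=1}^k\min(w_{y_i(x)},h_i),
\end{equation}
where missing terms are zero.
This expression does not decrease when a weight is raised or a neighbor is added to the list.
Removing a neighbor lowers it by at most $T$, by a telescoping sum.
A heavy point $x$ is \emph{deficient} if $w_x>c(x)$.

\begin{lemma}
\label{lem:deficient}
With high probability, $H$ is sparse, there are at most $N_k(w)+n^{0.44}$ deficient points, and each of them has a usable neighbor of weight at least $T'$.
\end{lemma}
\begin{proof}
Fix $x\in V$.
We first study a simpler capacity, without conditioning on $H$.
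Mark each neighbor of $x$ with probability $\varphi$, independently of each other and of $w$.
Define $c^*$ by~\eqref{eq:cap}, using the unmarked neighbors in place of the usable ones.
Then $c^*\le s:=s_k(x)$.
Let $A$ be the event that no unmarked neighbor has weight at least $T'$.
We claim that
\begin{equation}
\label{eq:laplace}
 \EE e^{-c^*}=(1+O(n^{-0.6}))\beta_k,\qquad
 \EE[e^{-c^*}\mathbf{1}_A]=O(n^{-2})\beta_k .
\end{equation}

Let $\xi$ be the $(k+1)$-st largest neighboring weight.
Since $k=\Theta(n)$ and $\beta_k\ge2^{-d}$, there is a constant $C$ with $\PP(\xi>C)\le2^de^{-Ck}\le e^{-n}\beta_k$.
So we may restrict to $\xi\le C$.
Given $\xi$, the $k$ largest weights, in random order, are $\xi$ plus independent exponential variables of rate one.
Reweight this conditional law by $e^{-s}$, and denote the resulting expectation by $\widetilde\EE$.
The $k$ weights $Y_1,\dots,Y_k$ are now $\xi$ plus independent exponential variables of rate two.
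As $\EE e^{-s}=\beta_k$, it suffices to estimate $\widetilde\EE e^{s-c^*}$ and $\widetilde\EE[e^{s-c^*}\mathbf{1}_A]$, uniformly in $\xi\le C$.

For $h\in\{T,T'\}$, let $\lambda_j(h)=Y_j$ if the corresponding neighbor is marked, and let $\lambda_j(h)=\max(Y_j-h,0)$ otherwise.
Then
\[
 \widetilde\EE e^{\lambda_j(h)}\le1+e^{2\xi-2h}+2e^{\xi}\varphi .
\]
We always have $s-c^*\le\sum_j\lambda_j(T')$.
If at most $g$ of the $Y_j$ exceed $T'$, then even $s-c^*\le\sum_j\lambda_j(T)$.
Therefore
\begin{align*}
 \widetilde\EE e^{s-c^*}
 &\le\bigl(\widetilde\EE e^{\lambda_1(T)}\bigr)^k
   +e^{-g}\bigl(\widetilde\EE e^{\lambda_1(T')+\mathbf{1}\{Y_1>T'\}}\bigr)^k\\
 &\le(1+O(n^{-1.6}))^k+e^{-g}(1+O(n^{-0.9}))^k=1+O(n^{-0.6}).
\end{align*}
On $A$, every $Y_j$ is marked or less than $T'$, and only the marked ones contribute to $\sum_j\lambda_j(T')$.
Hence
\[
 \widetilde\EE[e^{s-c^*}\mathbf{1}_A]\le(1-n^{-0.9}+2e^C\varphi)^k=\exp(-\Omega(n^{0.1})).
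\]
This proves~\eqref{eq:laplace}.

Now condition on a sparse set $H$ containing $x$, and on the weights in $Z$.
The lanes of $x$ are disjoint, and usability depends only on weights outside $Z$.
By Lemma~\ref{lem:giant}.2, the private neighbors of $x$ are unusable independently, each with probability at most $\varphi$.
We can thus couple the marks, keeping their conditional law, so that every unmarked private neighbor is usable.
The events estimated below depend only on $H$, the weights in $Z$ and the marks.
Their probabilities can therefore be bounded in the model with independent marks.

Suppose that no other heavy point is within distance two of $x$.
Then all neighbors are private and $c(x)\ge c^*$.
If $x$ is deficient but not a $k$-strong mode, then $c^*<w_x\le s$.
This event has probability
\[
 \EE[e^{-c^*}-e^{-s}]=O(n^{-0.6})\beta_k .
\]
If $x$ is deficient and has no usable neighbor of weight at least $T'$, then $A$ occurs and $w_x>c^*$.
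This event has probability $O(n^{-2})\beta_k$.

It remains to consider the event $B$ that another heavy point is within distance two.
At most $qJ$ neighbors of $x$ are not private, so $c(x)\ge c^*-qJT$.
The event $B$ is increasing in the weights, whereas $e^{-c^*}$ is decreasing, and neither depends on $w_x$.
By Harris' inequality,
\[
 \PP(B,\ w_x>c^*-qJT)\le e^{qJT}\,\EE[e^{-c^*}\mathbf{1}_B]
 \le e^{qJT}d^2e^{-\theta}\,\EE e^{-c^*}=O(n^{-2})\beta_k .
\]

Finally, sum over $x$ and use $q^n\beta_k=O(n)$.
On the event that $H$ is sparse, the expected number of deficient points that are not $k$-strong modes is $O(n^{0.4})$.
The expected number of deficient points without a usable neighbor of weight at least $T'$ is $O(1/n)$.
Markov's inequality finishes the proof.
\qed
\end{proof}

\subsubsection{The components.}

We can now assemble the vectors $f^i$.

\begin{proof}[of Proposition~\ref{prop:upper}]
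Assume the conclusions of Lemmas~\ref{lem:types} and~\ref{lem:deficient}, and let $N_k(w)\le k-n^{0.45}$.
There are at most $k-g$ deficient points.
Give them distinct indices $i(x)\in\{g+1,\dots,k\}$.

If $x$ is deficient, assign its neighbor $y_1(x)$ to the index $i(x)$.
If $x$ is heavy and not deficient, assign $y_i(x)$ to the index $i$, for every $i\le k$ for which it exists.
No point is assigned twice, because usable neighbors are private.

Let $O_i$ consist of
\begin{itemize}
\item the points of type $t'_j$ in $W_{ij}$, for $j=1,2,3$, and
\item the points of type $t(x)$ in $\Lambda(x,y)$, for every $y$ assigned to $i$, where $x$ is the heavy neighbor of $y$.
\end{itemize}
The sets $O_i$ are pairwise disjoint.
For the types $t'_j$ this holds by the choice of the $W_{ij}$.
For the other types, suppose that $\Lambda(x,y)$ meets $\Lambda(x',y')$ and that $t(x)=t(x')$.
Then $x$ and $x'$ are within distance $4D+2\le5D$, so $x=x'$, and hence $y=y'$.

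Let $B_i$ be the component of $O_i$ that contains $K(W_{i1},t'_1)$.
By Lemma~\ref{lem:types}.2, it contains $K(W_{ij},t'_j)$ for all $j$.
By the same statement, it then contains $K(\Lambda(x,y),t(x))$ for every $y$ assigned to $i$.
Thus every point assigned to $i$ is adjacent to $B_i$.
Noting that $L\le k$, define
\[
 f^i_v=\begin{cases}
 w_v&\text{if $v$ is deficient and $i(v)=i$},\\
 h_i&\text{if }v\in B_i,\\
 \min(w_v,h_i)&\text{if $v$ is assigned to $i$},\\
 1/200&\text{if $i\le L$ and }v\in K(V,l_i),\\
 0&\text{otherwise}.
 \end{cases}
\]
The first four cases concern heavy points, points of high type, points of $Z\setminus H$ and points of low type, respectively.
So they do not overlap.
The supports of the $f^i$ are pairwise disjoint and $f^i\le w$, which gives $\sum_if^i\le w$.

Each $f^i$ is unimodal.
A superlevel set above $h_i$ has at most one point.
A superlevel set at a level in $(0,h_i]$ contains $B_i$.
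The assigned points are adjacent to $B_i$, and so is the connected set $K(V,l_i)$, by Lemma~\ref{lem:types}.3.
A deficient point $x$ with $i(x)=i$ is adjacent to $y_1(x)$, where $f^i$ equals $h_i=T'$ by Lemma~\ref{lem:deficient}.

It remains to check that $\sum_i\bar f^i_x\ge w_x$.
For $x\notin H$, Lemma~\ref{lem:types}.4 shows that the sum is at least $\theta\ge w_x$.
For a heavy point that is not deficient, the sum is at least $c(x)\ge w_x$.
For a deficient point, $f^{i(x)}_x=w_x$.
Lemma~\ref{lem:sandwich} now gives $\ur(w)\le k$.
\qed
\end{proof}

\begin{example}
Theorem~\ref{thm:main} shows that the equality in Example~\ref{ex:square} holds for most distributions on long strings.
The proof gives no practical estimate of how long the strings have to be.

a) Let $q=2$.
Along any sequence of $n$ for which the distance from $\kappa_n$ to the nearest integer is much larger than $1/\sqrt{\ln n}$, the rank equals $\lceil\kappa_n\rceil$ with high probability.
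For comparison, the largest possible rank is $2^{n-1}$.
A perfect matching gives this upper bound, and the uniform distribution on the strings of even parity attains it.

b) Let $q=3$.
The expected number of strong modes is $(3/4)^n$, so with high probability there is none.
Nevertheless the rank is $(2\alpha_3+o(1))n$ with high probability, where $2\alpha_3\approx0.762$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AKS}
M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi.
Largest random component of a $k$-cube.
\emph{Combinatorica}, 2:1--7, 1982.

\bibitem{AGG}
R.~Arratia, L.~Goldstein, and L.~Gordon.
Two moments suffice for Poisson approximations: the Chen--Stein method.
\emph{Ann. Probab.}, 17:9--25, 1989.

\bibitem{AB}
M.~Assif~P~K and Y.~Baryshnikov.
Minimal unimodal decomposition is NP-hard on graphs.
arXiv:2510.05944, 2025.

\bibitem{BG}
Y.~Baryshnikov and R.~Ghrist.
Unimodal category and topological statistics.
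In \emph{Proc. NOLTA}, 2011.

\bibitem{BGtrees}
Y.~Baryshnikov and R.~Ghrist.
Minimal unimodal decompositions on trees.
\emph{J. Appl. Comput. Topol.}, 4, 2020.

\bibitem{BKL}
B.~Bollob\'as, Y.~Kohayakawa, and T.~{\L}uczak.
On the evolution of random Boolean functions.
In \emph{Extremal Problems for Finite Sets}, Bolyai Soc. Math. Stud.~3, 1994.

\bibitem{Govc}
D.~Govc.
Unimodal category and the monotonicity conjecture.
arXiv:1709.06547, 2017.

\bibitem{JP}
K.~Joag-Dev and F.~Proschan.
Negative association of random variables with applications.
\emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{Mon}
G.~Mont\'ufar.
Mixture decompositions of exponential families using a decomposition of their sample spaces.
\emph{Kybernetika}, 49:23--39, 2013.

\bibitem{MM}
G.~Mont\'ufar and J.~Morton.
When does a mixture of products contain a product of mixtures?
\emph{SIAM J. Discrete Math.}, 29:321--347, 2015.

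\bibitem{MR}
G.~Mont\'ufar and J.~Rauh.
Mode poset probability polytopes.
arXiv:1503.00572, 2015.

\end{thebibliography}

\end{document}
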